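# Quadratic functional estimation for densities with jumps under multiplicative measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of $\int f^2(x)x^{2c-1}dx$ from a sample of $Y=XU$, where the density $f$ of $X$ has Mellin–Sobolev smoothness $s>1/2$ between at most $J$ jumps at unknown positions. The Mellin transform of the known error density decays like $|t|^{-p}$, $p>1/2$. We impose moment and boundedness conditions and, for the lower bounds, decay on two further Mellin lines and a large enough radius of the class. The minimax mean squared error is then of order $n^{-8s/(4s+4p+1)}$ plus a term due to the jumps. For separated jumps this term is $n^{-(2s+1)/(2s+2p)}$, so the rate is never parametric. If the jumps may approach one another, the term depends on their number, and for $J\ge2$ no quadratic estimator is rate optimal. We find its exact order when $p+\frac12\notin\{J-1,2J-1\}$ and either $s<3/2$ or $p+\frac12<2J-1$. We also obtain the rates for super smooth errors (separated jumps, or $s<3/2$) and the price of adaptation (separated jumps, $s\ge1$).

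## 1 Introduction

Let $X$ and $U$ be independent positive random variables with densities $f$ and $\varphi$, of which only $\varphi$ is known. Given $c\in\mathbb R$ and $n$ independent copies of $Y=XU$, we wish to estimate
$$\theta=\int_0^\infty f^2(x)\,x^{2c-1}dx .$$
For $c=1/2$ this is the squared $L^2$-norm of $f$. For $c=1$, taking logarithms gives the corresponding problem in additive deconvolution.

The rates for such functionals are known to have an elbow, beyond which they are parametric. See Bickel and Ritov (1988) for direct observations and Butucea (2007) for additive errors. For multiplicative errors, Neubert, Comte and Johannes (2024), henceforth NCJ, analyse a spectral cut-off in the Mellin domain. On a Mellin–Sobolev ball of order $s$ they bound its mean squared error by $n^{-1}\vee n^{-8s/(4s+4p+1)}$, and they leave lower bounds open.

The rough test density in their numerical study is $2x\mathbb 1_{(0,1)}(x)$. For it they state the rates $n^{-4/7}$ under Pareto errors and $(\log n)^{-1}$ under log-normal errors. These are the values for $s=1/2$, although the density is smooth except at a single jump. We determine how far such rates can be improved. For the two errors of NCJ, $c=1/2$ and smoothness $s\ge1$ between the jumps, the minimax rates are as follows.

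| Jumps | Pareto error | Log-normal error |
|---|---|---|
| one, or several separated | $n^{-(2s+1)/(2s+2)}$ | $(\log n)^{-s-1/2}$ |
| two, anywhere | $n^{-2/3}$ | $(\log n)^{-1-(2s-1)/6}$, if $s<3/2$ |
| $J\ge3$, anywhere | $(\log n/n)^{2/3}$ | $(\log n)^{-1-(2s-1)/(4J-2)}$, if $s<3/2$ |

The first row is attained by a signed average of the estimators of NCJ, which does not locate the jumps. In the other two rows, no quadratic estimator improves on $n^{-4/7}$ under Pareto errors. There we fit an exponential sum to the empirical Mellin transform and continue it to higher frequencies.

Jumps have been studied from other angles. Van Es and Hoogstrate (1994) examine the bias they cause in kernel estimators of quadratic functionals under direct observation. Neumann (1997) and Goldenshluger, Tsybakov and Zeevi (2006) estimate the position of one jump in an inverse problem. Rates of the form found in our first row occur in the latter paper, and for the distribution function in Dattner, Goldenshluger and Juditsky (2011). The exponent $1/(2J-1)$ and the moment matching behind it are familiar from finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020) and from super-resolution (Batenkov, Goldman and Yomdin, 2021). Cai and Low (2005), building on Donoho and Nussbaum (1990), show that quadratic estimators can be suboptimal on sparse classes. We know of no earlier minimax rates for $\theta$ over piecewise smooth classes in a deconvolution model.

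Section 2 introduces the assumptions and classes. Section 3 contains the upper bounds, the lower bounds and the resulting rates. Section 4 treats unknown smoothness. The longer proofs are in the appendix.

## 2 Methodology

**The model and the Mellin transform.** Write $\mathcal M_c[h](t)=\int_0^\infty h(x)x^{c-1+2\pi it}dx$, and set
$$\gamma=c-1,\qquad z_t=\gamma+2\pi it,\qquad m=\mathcal M_c[\varphi],\qquad \langle t\rangle=(1+t^2)^{1/2}.$$
Let $F(x)=e^{cx}f(e^x)$ and $\hat u(t)=\int u(x)e^{2\pi itx}dx$. Then $\hat F=\mathcal M_c[f]$ and $\theta=\int F^2=\int|\hat F|^2$. We put $\|u\|_{H^s}^2=\int|\hat u|^2\langle t\rangle^{2s}dt$, and $[\xi]_r=(\mathbb E|\xi|^r)^{1/r}$ for a random variable $\xi$.

Throughout, $n$ is large. Constants in $\lesssim$ and $\asymp$ may depend on $\varphi$, $c$ and the parameters of the class.

**Assumption 1.** *The moment $\mathbb EU^{2c-2}$ is finite, $u^{2c-1}\varphi(u)$ is bounded, and one of the following holds:*

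- *(o.s.) $|m(t)|\gtrsim\langle t\rangle^{-p}$ for some $p>1/2$;*
- *(s.s.) $|m(t)|\gtrsim\exp(-C|t|^\sigma)$ for some $C,\sigma>0$.*

**Assumption 2.** *There are $c_-<1\wedge c$ and $c_+>1\vee c$ with $\mathbb EU^{c_\pm-1}<\infty$ such that $|\mathcal M_{c_\pm}[\varphi](t)|\lesssim\langle t\rangle^{-p}$ in case (o.s.), and $|\mathcal M_{c_\pm}[\varphi](t)|\lesssim\exp(-|t|^\sigma/C)$ in case (s.s.).*

**Remark 2.1.** The upper bounds use only Assumption 1, whose conditions are among those of NCJ. For $c=1/2$, both assumptions hold for the Pareto density $u^{-2}\mathbb 1_{(1,\infty)}$ with $p=1$, and for the log-normal density with $\sigma=2$. For $c>1/2$ they hold for the uniform density on $(0,1)$ with $p=1$.

**Densities with jumps.** Fix $s>1/2$, $L>0$ and $J\in\mathbb N$. Both classes below consist of densities with $\mathbb EX^{2c-2}\le L^2$.

For $d\ge0$, the *piecewise smooth class* $\mathcal P^s_{J,d}$ requires
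$$F=u_0+\sum_{j=1}^Ju_j\mathbb 1_{[\tau_j,\infty)},\qquad \|u_j\|_{H^s}\le L\ \ (0\le j\le J),\qquad|\tau_j-\tau_l|\ge d\ \ (j\ne l),$$
with real $u_j$. The jumps are called *separated* if $d>0$.

Let $\mathcal E$ be the set of sums $E(t)=\sum_{j=1}^J\alpha_je^{2\pi i\tau_jt}$ with $\alpha_j\in[-L,L]$ and arbitrary real *knots* $\tau_j$. The *step class* $\mathcal S^s_J$ requires that, for some $E\in\mathcal E$,
$$\int_\kappa^\infty|\hat F(t)-E(t)/z_t|^2dt\le L^2\kappa^{-2s}\qquad\text{for all }\kappa\ge1.\tag{2.1}$$
A step function in the density of $\log X$ contributes a term of the form $E(t)/z_t$ to $\hat F$. So $\mathcal S_J^s$ describes steps added to a smooth function, whereas $\mathcal P^s_{J,d}$ also lets the derivatives jump freely.

The next expansion is of the kind used to recover discontinuous functions from Fourier data (Eckhoff, 1995).

**Lemma 2.2.** *Let $f\in\mathcal P^s_{J,0}$, $\kappa\ge1$, and let $q>s-\frac12$ be an integer. There are numbers $|a_{jr}|\lesssim1$ such that*
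$$P(t)=\sum_{j=1}^J\sum_{r=1}^qa_{jr}\frac{\kappa^{r-1}}{t^r}e^{2\pi i\tau_jt}\quad\text{satisfies}\quad\int_\kappa^\infty|\hat F-P|^2\lesssim\kappa^{-2s}.$$
*If $s<3/2$, then $\mathcal P^s_{J,0}$ is contained in the class $\mathcal S^s_J$ with $L$ replaced by a constant multiple.*

*Proof.* The function $u_0$, and the parts of the $u_j$ with spectrum outside $[-\kappa/2,\kappa/2]$, contribute $O(\kappa^{-s})$ in $L^2(\kappa,\infty)$. For $t\ge\kappa$, the remaining part of $u_j\mathbb 1_{[\tau_j,\infty)}$ has transform
$$-\frac{e^{2\pi i\tau_jt}}{2\pi i}\int_{|v|\le\kappa/2}\frac{\hat u_j(v)e^{-2\pi i\tau_jv}}{t-v}\,dv .$$
This follows by inserting the factor $e^{-\epsilon(x-\tau_j)}$ and letting $\epsilon\downarrow0$. Now use
$$\frac1{t-v}=\sum_{r=1}^q\frac{v^{r-1}}{t^{r}}+\frac{v^q}{t^{q}(t-v)}.$$
The sum gives $P$, with $|a_{jr}|\le\|\hat u_j\|_{L^1}\lesssim1$. By the Cauchy–Schwarz inequality the remainder is $O(t^{-q-1}\kappa^{q-s+1/2})$, whose square has integral $O(\kappa^{-2s})$.

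If $s<3/2$, take $q=1$. Then $2\pi i\,a_{j1}=-u_j(\tau_j)+O(\kappa^{1/2-s})$ and $(2\pi it)^{-1}=z_t^{-1}+O(t^{-2})$. This gives (2.1), up to a constant, with $\alpha_j=-u_j(\tau_j)$. ∎

In particular, on both classes
$$|\hat F|\le L\qquad\text{and}\qquad\int_\kappa^\infty|\hat F|^2\lesssim\kappa^{-1}\quad(\kappa\ge1).\tag{2.2}$$

**Estimation strategy.** An unbiased estimator of $\hat F(t)$ is $\Phi_n(t)=(n\,m(t))^{-1}\sum_jY_j^{z_t}$. For a real, even, bounded $\lambda$ with compact support, an unbiased estimator of $\int\lambda|\hat F|^2$ is
$$\hat\theta[\lambda]=\frac1{n(n-1)}\sum_{j\ne l}\int\lambda(t)\frac{Y_j^{z_t}Y_l^{\bar z_t}}{|m(t)|^2}dt .$$
The estimator of NCJ is $\hat\theta_\kappa=\hat\theta[\mathbb 1_{[-\kappa,\kappa]}]$.

Let $g$ be the density of $Y$. Under Assumption 1, $\mathbb EY^{2\gamma}$ and $\sup_yy^{2c-1}g(y)$ are uniformly bounded on the classes. Plancherel's identity therefore gives
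$$\operatorname{Var}\Phi_n(t)\lesssim\frac1{n|m(t)|^2},\qquad\operatorname{Var}\int\Phi_nh\lesssim\frac1n\int\frac{|h|^2}{|m|^2}.\tag{2.3}$$
With Hoeffding's variance formula it also gives, as in Lemma 3.1 of NCJ,
$$\operatorname{Var}\hat\theta[\lambda]\lesssim\frac1{n^2}\int\frac{\lambda^2}{|m|^4}+\frac1n\int\frac{\lambda^2|\hat F|^2}{|m|^2}.$$
In case (o.s.), if $|\lambda|\lesssim\mathbb 1_{[-2\kappa,2\kappa]}$ with $\kappa\ge1$, summing (2.2) over dyadic bands yields
$$\operatorname{Var}\hat\theta[\lambda]\lesssim\kappa^{4p+1}/n^2+\kappa^{2p-1}/n.\tag{2.4}$$

At a jump the bias of $\hat\theta_\kappa$ is of order $1/\kappa$. We cancel it by the choice of $\lambda$ when the jumps are separated, and we estimate it otherwise.

## 3 Bounds and rates

Let $\mathcal R_n(\mathcal C)=\inf_T\sup_{f\in\mathcal C}\mathbb E|T-\theta|^2$, where the infimum is over all estimators. In case (o.s.) set
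$$k=n^{1/(2s+2p)},\qquad K=n^{2/(4s+4p+1)},\qquad\Delta_n=K^{-4s}=n^{-8s/(4s+4p+1)}.$$
In case (s.s.) set $\Delta_n=0$, and let $k$ be a multiple of $(\log n)^{1/\sigma}$ so small that $|m|^{-1}\lesssim n^{1/8}$ on $[-2k,2k]$. In both cases put
$$\delta=k^{1/2-s},\qquad\psi_n(N)=k^{-2}\delta^{2/N}\quad(N\ge1).$$
Then $\psi_n$ increases in $N$, and $\psi_n(1)=k^{-2s-1}$. In case (o.s.), $\psi_n(p+\frac12)=n^{-2/(2p+1)}$.

### 3.1 Upper bounds

Fix an integer $q\ge s$. Choose an even $\lambda^*\in C_c^\infty(-2,2)$ that equals $1$ on $[-1,1]$ and satisfies
$$\int_1^\infty(1-\lambda^*(v))v^{-r}dv=0,\qquad r=2,\dots,2q.\tag{3.1}$$
This is possible because the powers $v^{-r}$ are linearly independent on $(1,2)$. The estimator
$$\hat\theta^*_\kappa=\hat\theta[\lambda^*(\cdot/\kappa)]=-\int_1^2\hat\theta_{\kappa v}\,d\lambda^*(v)$$
is a Richardson extrapolation of the spectral cut-off.

**Lemma 3.1.** *If $d>0$, $f\in\mathcal P^s_{J,d}$ and $\kappa\ge1$, then $\big|\theta-\int\lambda^*(t/\kappa)|\hat F(t)|^2dt\big|\lesssim\kappa^{-s-1/2}$.*

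*Proof.* The difference is $2\int_\kappa^\infty(1-\lambda^*(t/\kappa))|\hat F|^2dt$. By Lemma 2.2 and the Cauchy–Schwarz inequality, replacing $\hat F$ by $P$ changes it by $O(\kappa^{-s-1/2})$. What remains is a combination, with bounded coefficients, of the terms
$$\frac1\kappa\int_1^\infty(1-\lambda^*(v))\,v^{-r-r'}e^{2\pi i\kappa(\tau_j-\tau_l)v}dv .$$
For $j=l$ they vanish by (3.1). For $j\ne l$, integrating by parts $q$ times bounds them by a multiple of $\kappa^{-1}(\kappa d)^{-q}$. ∎

The next two lemmas estimate the sum $E$ in (2.1). They are proved in Appendix B. Write
$$\|E\|_\kappa^2=\frac1\kappa\int_\kappa^{2\kappa}|E|^2,\qquad V_\kappa=\int_\kappa^{2\kappa}|m|^{-2}.$$
In Lemmas 3.2–3.4, Assumption 1 holds and the bounds are uniform over $f\in\mathcal S_J^s$.

**Lemma 3.2 (Pilot).** *For $1\le\kappa\le n$ there is an estimator $\tilde E_\kappa\in\mathcal E$ with*
$$\big[\|\tilde E_\kappa-E\|_\kappa\big]_4\lesssim\kappa^{1/2-s}+(V_\kappa\log n/n)^{1/2}.$$

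The logarithm pays for searching over all positions. The following step looks only near the knots already found. A group of knots that was missed has at most $J$ members, so its effect grows more slowly with the frequency.

**Lemma 3.3 (Refinement).** *Let $\kappa,A\ge1$, and let $\tilde E\in\mathcal E$ be an estimator with $[\|\tilde E-E\|_\kappa]_2\le\eta_0$. From $\tilde E$ and $n'$ further observations one can construct $\check E\in\mathcal E$ such that, for $t\ge A\kappa$,*
$$[\check E(t)-E(t)]_2\le C\eta_1\Big(\frac t{A\kappa}\Big)^{2J-1}+C\eta_0\Big(\frac t\kappa\Big)^{J-1},\qquad\eta_1=(A\kappa)^{1/2-s}+\Big(\frac{AV_{A\kappa}}{n'}\Big)^{1/2}.$$
*The constant $C$ does not depend on $A$.*

**Lemma 3.4.** *Let $\lambda$ be $\lambda^*$ or $\mathbb 1_{[-1,1]}$. Then $\int\lambda(t/k)|\hat F|^2dt$ can be estimated with mean squared error $\lesssim\Delta_n+\psi_n(1)$.*

*Proof.* In case (s.s.), the variance of $\hat\theta[\lambda(\cdot/k)]$ is $O(n^{-1/2})$.

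In case (o.s.) we use a one-step correction. From one half of the sample compute $\tilde\Phi(t)=\tilde E_\kappa(t)/z_t$ for $t\in[\kappa,2\kappa)$, where $\kappa=K,2K,4K,\dots$ runs up to $2k$. Let $\Phi$ be the unbiased estimator of $\hat F$ from the other half, and take
$$\hat\theta_K+2\int_K^{2k}\lambda(t/k)\big(2\operatorname{Re}(\Phi\overline{\tilde\Phi})-|\tilde\Phi|^2\big)dt .$$
By (2.4), $\operatorname{Var}\hat\theta_K\lesssim\Delta_n+\psi_n(1)$. The bracket equals
$$|\hat F|^2-|\hat F-\tilde\Phi|^2+2\operatorname{Re}\big((\Phi-\hat F)\overline{\tilde\Phi}\big).$$
Since $|\tilde\Phi(t)|\lesssim1/t$, (2.3) shows that the last term contributes a variance $\lesssim k^{2p-1}/n=\psi_n(1)$. For the middle term, Lemma 3.2 and (2.1) give
$$\Big[\int_K^{2k}|\hat F-\tilde\Phi|^2\Big]_2\lesssim\sum_\kappa\Big(\kappa^{-2s}+\frac{\kappa^{2p}\log n}n\Big)\lesssim K^{-2s}+k^{-2s}\log n\lesssim K^{-2s},$$
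because $k/K$ is a positive power of $n$. ∎

**Proposition 3.5.** *Let Assumption 1 hold.*

1. *If $d>0$, then $\mathcal R_n(\mathcal P^s_{J,d})\lesssim\Delta_n+\psi_n(1)$. If moreover $s\ge1$ or (s.s.) holds, then $\hat\theta_k^*$ has risk $\lesssim\psi_n(1)$ on this class.*
2. *If $J\ge2$, then $\mathcal R_n(\mathcal S^s_J)\lesssim\Delta_n+\psi_n(2J-1)$.*
3. *If $J\ge2$ and (o.s.) holds, then $\mathcal R_n(\mathcal S^s_J)\lesssim\Delta_n+(\log n/n)^{2/(2p+1)}$. The logarithm can be dropped if $J-1<p+\frac12$.*

*Proof.* **Part 1.** Lemma 3.1 bounds the squared bias of $\hat\theta_k^*$ by a multiple of $\psi_n(1)$. The variance is negligible in case (s.s.). In case (o.s.) it is $\lesssim k^{1-4s}+k^{-2s-1}$ by (2.4), which suffices for $s\ge1$. For $s<1$, combine Lemma 3.1, the inclusion in Lemma 2.2, and Lemma 3.4.

**Reduction for parts 2 and 3.** By Lemma 3.4 it remains to estimate $\int_k^\infty|\hat F|^2$. Given estimators $\check E(t)$, $t\ge k$, bounded by $JL$, we use $\int_k^\infty|\check E(t)/z_t|^2dt$. By (2.1) and Minkowski's inequality, its root mean squared error is
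$$\lesssim k^{-s-1/2}+\int_k^\infty e(t)\,t^{-2}dt,\qquad e(t)=[\check E(t)-E(t)]_2\le2JL.$$
The square of the first term is $\psi_n(1)$, which is dominated by each claimed bound. For the integral we use
$$\int_0^\infty\min\{1,(t/t_0)^N\}\,t^{-2}dt=\frac N{(N-1)\,t_0},\qquad N>1.\tag{3.2}$$

**Part 2.** In case (s.s.) take $\check E=\tilde E_k$. Lemma 3.2 and (A.1) give $e(t)\lesssim\delta(t/k)^{2J-1}$, and (3.2) proves the claim.

In case (o.s.) compute $\tilde E_k$ from half of the sample, and refine it with the other half, taking $\kappa=k$ and $A=1$. Since $V_k/n\lesssim\delta^2$,
$$e(t)\lesssim\delta(t/k)^{2J-1}+\delta\sqrt{\log n}\,(t/k)^{J}.$$
By (3.2) the integral is $\lesssim k^{-1}\{\delta^{1/(2J-1)}+(\delta\sqrt{\log n})^{1/J}\}$. The first summand dominates, because $J<2J-1$ and $\delta$ is a negative power of $n$.

**Part 3.** Let $k_*=n^{1/(2p+1)}$, and put $\check E(t)=0$ for $t>k_*$. For $\kappa\ge k$ we have $\kappa^{1/2-s}\le(\kappa/k_*)^{p+1/2}$. Using the pilot on each dyadic band of $[k,k_*]$ thus gives $e(t)\lesssim(t/k_*)^{p+1/2}\sqrt{\log n}$. The first claim follows from (3.2).

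Now suppose $J-1<p+\frac12$, and fix $N$ strictly between these two numbers. Let $\kappa_j=A^jk$ for as long as $\kappa_j\le k_*$, with a constant $A\ge2$ chosen below. Compute $\check E_0=\tilde E_k$ from half of the sample. Split the other half into blocks of sizes
$$n_j\asymp n(\kappa_j/k_*)^{2p+1-2N},\qquad j\ge1.$$
This is possible because these numbers form a geometric sequence and exceed $k_*^{2N}$. Obtain $\check E_j$ from $\check E_{j-1}$ and block $j$ by Lemma 3.3. We claim that
$$\big[\|\check E_j-E\|_{\kappa_j}\big]_2\le C_1(\kappa_j/k_*)^N .$$
For $j=0$ this follows from Lemma 3.2, since $k/k_*$ is a negative power of $n$. If it holds for $j-1$, Lemma 3.3 bounds the left side by
$$(C_A+C'A^{J-1-N}C_1)(\kappa_j/k_*)^N,$$
where $C'$ does not depend on $A$. Choose $A$ with $C'A^{J-1-N}\le\frac12$, and then $C_1\ge2C_A$. This proves the claim.

Finally use $\check E_j$ on $[\kappa_j,A\kappa_j)\cap[k,k_*]$. By (A.1), $e(t)\lesssim(t/k_*)^N$, so (3.2) bounds the integral by a multiple of $1/k_*$. ∎

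### 3.2 Lower bounds

Let $\mathcal C_J=\mathcal P^s_{J,0}\cap\mathcal S^s_J$. Note that $\mathcal C_1\subset\mathcal P^s_{J,d}$ for all $J$ and $d$. The next two results are proved in Appendix C.

**Proposition 3.6.** *Let Assumptions 1 and 2 hold, and let $L$ be large enough.*

1. *In case (s.s.), $\mathcal R_n(\mathcal C_J)\gtrsim\psi_n(2J-1)$. In case (o.s.), $\mathcal R_n(\mathcal C_J)\gtrsim\psi_n\big((2J-1)\wedge(p+\frac12)\big)$ if $2J-1\ne p+\frac12$, and $\mathcal R_n(\mathcal C_J)\gtrsim(n\log n)^{-2/(2p+1)}$ otherwise.*
2. *$\mathcal R_n(\mathcal C_1)\gtrsim\Delta_n$.*
3. *In case (o.s.) with $J-1>p+\frac12$, $\mathcal R_n(\mathcal C_J)\gtrsim(\log n/n)^{2/(2p+1)}$.*

Call an estimator *quadratic* if it is a U-statistic of order two whose kernel, which may depend on $n$, is integrable under each member of the class. This covers every $\hat\theta[\lambda]$.

**Proposition 3.7.** *Let Assumptions 1 and 2 hold in case (o.s.), let $J\ge2$, and let $L$ be large enough. On $\mathcal P^s_{J,0}$ and on $\mathcal S^s_J$, the minimax risk among quadratic estimators is of order $n^{-4/(4p+3)}$ for every $s>1/2$.*

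Proposition 3.5(3) and Lemma 2.2, applied with $s\wedge1$, show that the unrestricted minimax risk is smaller by a power of $n$.

### 3.3 Rates

**Theorem 3.8 (Ordinary smooth errors).** *Let Assumptions 1 and 2 hold in case (o.s.), let $s>1/2$, and let $L$ be large enough.*

1. *For $J\ge1$ and $d>0$,*
$$\mathcal R_n(\mathcal P^s_{J,d})\asymp n^{-\frac{8s}{4s+4p+1}}+n^{-\frac{2s+1}{2s+2p}} .$$
2. *For $J\ge2$,*
$$\mathcal R_n(\mathcal S^s_J)\asymp n^{-\frac{8s}{4s+4p+1}}+\begin{cases}n^{-\frac{2s+4J-3}{(2J-1)(2s+2p)}},&2J-1<p+\frac12,\\[2pt] n^{-\frac2{2p+1}},&J-1<p+\frac12<2J-1,\\[2pt] (\log n/n)^{\frac2{2p+1}},&p+\frac12<J-1.\end{cases}$$
3. *Part 2 also holds for $\mathcal P^s_{J,0}$ if $s<3/2$ or $p+\frac12<2J-1$.*

**Theorem 3.9 (Super smooth errors).** *Let Assumptions 1 and 2 hold in case (s.s.), let $s>1/2$, and let $L$ be large enough. For $d>0$, $\mathcal R_n(\mathcal P^s_{J,d})\asymp(\log n)^{-(2s+1)/\sigma}$. For $J\ge2$,*
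$$\mathcal R_n(\mathcal S^s_J)\asymp(\log n)^{-\frac1\sigma\left(2+\frac{2s-1}{2J-1}\right)},$$
*and the same holds for $\mathcal P^s_{J,0}$ if $s<3/2$.*

*Proof of Theorems 3.8 and 3.9.* Combine Propositions 3.5 and 3.6 with the inclusion in Lemma 2.2. This leaves only the upper bound in Theorem 3.8(3) for $s\ge3/2$. There we use $\mathcal P^s_{J,0}\subset\mathcal P^1_{J,0}$, Proposition 3.5(3) with $s=1$, and $n^{-8/(4p+5)}\le n^{-2/(2p+1)}$. ∎

**Remark 3.10.** Two situations are not settled, both with $J\ge2$ unseparated jumps. If $p+\frac12\in\{J-1,2J-1\}$, our bounds on $\mathcal S_J^s$ can differ by the factor $(\log n)^{2/(2p+1)}$. On $\mathcal P^s_{J,0}$ with $s\ge3/2$, the lower bounds hold, but we have no matching upper bound when $2J-1\le p+\frac12$ or the error is super smooth.

**Illustration 3.11.** The table in Section 1 is the case $p=1$, respectively $\sigma=2$. For $c=1/2$, the density $2x\mathbb 1_{(0,1)}$ has $F(x)=2e^{3x/2}\mathbb 1_{(-\infty,0)}(x)$. It lies in $\mathcal P^s_{1,d}$ for every $s$, with $L$ depending on $s$. Under Pareto errors, extrapolation therefore achieves $n^{-1+\epsilon}$ at this density for any prescribed $\epsilon>0$.

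No deterministic cut-off comes close. The bias of $\hat\theta_\kappa$ is of order $(1+\kappa)^{-1}$, and the second moment of its kernel is
$$\iint_{[-\kappa,\kappa]^2}\frac{|\mathbb EY^{2\gamma+2\pi i(t-t')}|^2}{|m(t)m(t')|^2}\,dt\,dt'\gtrsim\kappa^5\qquad(\kappa\ge1).$$
Its variance is thus $\gtrsim\kappa^5/n^2$ for large $\kappa$, and its risk is $\gtrsim n^{-4/7}$ for every $\kappa$.

## 4 Data-driven estimation

For separated jumps, the knowledge of $s$ can be dispensed with at the cost of a logarithm. Fix $\bar s>1$ and take $q\ge\bar s$ in (3.1). Put $\bar n=n/\log n$, and let $B$ be the smallest odd integer above $5+2\log_2n$.

Split the sample into $B$ groups of size $\lfloor n/B\rfloor$. For each power of two $\kappa\in[1,\bar n^{1/(2p+2)}]$, let $T_\kappa$ be the median of the $B$ versions of $\hat\theta^*_\kappa$, and let $x_\kappa=C_0(\kappa^{2p-1}/\bar n)^{1/2}$. Following Lepski (1990), set
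$$\hat\kappa=\min\{\kappa:|T_\kappa-T_{\kappa'}|\le4x_{\kappa'}\text{ for all }\kappa'\ge\kappa\}.$$
Let $\tilde\theta$ be $T_{\hat\kappa}$ truncated to $[0,(J+1)^2L^2]$.

**Theorem 4.1.** *Let Assumption 1 hold in case (o.s.), and let $d>0$. If $C_0$ is large enough, depending on $\varphi,c,J,d,L,\bar s$, then*
$$\sup_{f\in\mathcal P^s_{J,d}}\mathbb E|\tilde\theta-\theta|^2\lesssim(\log n/n)^{\frac{2s+1}{2s+2p}}\qquad\text{for all }s\in[1,\bar s].$$
*Suppose also that Assumption 2 holds and $L$ is large enough. Then any estimator that satisfies this bound for $s=\bar s$ has maximal risk $\gtrsim(\log n/n)^{(2s+1)/(2s+2p)}$ on $\mathcal P^s_{J,d}$ for each $s\in[1,\bar s)$.*

*Proof.* On the grid, (2.4) bounds the variance within a group by a multiple of $\kappa^{2p-1}/\bar n$. For large $C_0$, a group estimator is farther than $x_\kappa$ from its mean with probability at most $1/16$. For the median this probability is at most $2^{-B}$. So, with probability at least $1-1/n$, no median deviates by more than $x_\kappa$.

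Let $\kappa_s$ be the largest grid point not exceeding $\bar n^{1/(2s+2p)}$. The constant in Lemma 3.1 is uniform in $s\in[1,\bar s]$. Hence, for large $C_0$, the bias is at most $x_\kappa$ for all $\kappa\ge\kappa_s$. On the above event we get $\hat\kappa\le\kappa_s$ and $|T_{\hat\kappa}-\theta|\le6x_{\kappa_s}$. The truncation controls the complementary event. The lower bound is proved in Appendix C. ∎

## Appendix

### A Auxiliary results

We use the following form of Turán's lemma (Nazarov, 1993). If $E$ is a sum of $\ell$ exponentials with real knots, $I$ is an interval, and $G\subset I$ has positive measure, then
$$\sup_I|E|\le(C|I|/|G|)^{\ell-1}\sup_G|E|$$
with an absolute constant $C$. The set $G=\{t\in[\kappa,2\kappa]:|E(t)|^2\le2\|E\|_\kappa^2\}$ has measure at least $\kappa/2$. Therefore
$$|E(t)|\le C_\ell\,(t/\kappa)^{\ell-1}\|E\|_\kappa,\qquad t\ge\kappa.\tag{A.1}$$

For $l\in\mathbb Z$ let $b^\kappa_l(E)=\kappa^{-1}\int_\kappa^{2\kappa}E(t)e^{-2\pi ilt/\kappa}dt$, so that $\|E\|_\kappa^2=\sum_l|b_l^\kappa(E)|^2$. Cutting a finite set $T\subset\mathbb R$ at every gap longer than $3/\kappa$ divides it into *$\kappa$-clusters*.

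**Lemma A.1.** *Let $T$ have at most $\ell$ points and contain the knots of $E$. Let $W$ be a $\kappa$-cluster of $T$, and let $E_W$ collect the terms of $E$ with knots in $W$. Then*
$$\|E_W\|_\kappa\le C_\ell\max\{|b^\kappa_l(E)|:\operatorname{dist}(l,\kappa W)\le\ell+2\}.$$
*In particular, $\|E_W\|_\kappa\le C_\ell\|E\|_\kappa$ and $\|E\|_\kappa\le\ell\,C_\ell\sup_l|b_l^\kappa(E)|$.*

*Proof.* By scaling, take $\kappa=1$. Denote the maximum by $b$. The argument uses only integers within distance $\ell\vee2$ of $W$. By a small shift of all knots and continuity, we may thus assume $T\cap\mathbb Z=\emptyset$. Then $b_l^1(E)=R(l)$, where
$$R(z)=\sum_j\alpha_j\frac{e^{4\pi i\tau_j}-e^{2\pi i\tau_j}}{2\pi i(\tau_j-z)}=\frac{P(z)}{Q(z)},\qquad Q(z)=\prod_{\tau\in T}(z-\tau),\quad\deg P<\ell .$$
Likewise $b^1_l(E_W)=R_W(l)$, where $R_W$ collects the terms with poles in $W$.

Let $\Gamma$ be the boundary of the rectangle $[x_-,x_+]\times[-1,1]$, where $x_\pm\in\mathbb Z+\frac12$ lie on either side of $W$ at a distance in $[1,2)$. This contour has bounded length and encloses no other point of $T$. Its distance is at least $1$ from $T$ and at least $\frac12$ from $\mathbb Z$.

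Consider the $\ell$ consecutive integers $l$ starting at $\lceil\min W\rceil$. For $z\in\Gamma$ and $\tau\in T$ we have $|l-\tau|\le(1+|l-z|)|z-\tau|$, and hence $|Q(l)|\lesssim|Q(z)|$. Lagrange interpolation at these integers gives $|P(z)|\lesssim b|Q(z)|$. So $|R|\lesssim b$ on $\Gamma$.

For every integer $l$, the residue theorem gives
$$R_W(l)=R(l)\,\mathbb 1\{x_-<l<x_+\}+\frac1{2\pi i}\oint_\Gamma\frac{R(z)}{l-z}\,dz .$$
Thus $|R_W(l)|\lesssim b/(1+\operatorname{dist}(l,W))$. Summing the squares completes the proof. ∎

### B Proofs of Section 3.1

Let $G(t)=z_t\hat F(t)$, and let $\hat b_l^\kappa$ be the coefficients of $z_t\Phi_n(t)$. They are unbiased for $b_l^\kappa(G)$. By (2.1), (2.3) and Parseval's identity,
$$\|G-E\|_\kappa\lesssim\kappa^{1/2-s},\qquad\operatorname{Var}\hat b^\kappa_l\lesssim\frac{V_\kappa}n,\qquad\sum_l\operatorname{Var}\hat b_l^\kappa\lesssim\frac{\kappa V_\kappa}n.\tag{B.1}$$
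Approximate minimisers are chosen from a countable dense subset of $\mathcal E$, which makes them measurable.

*Proof of Lemma 3.2.* We use the standard median-of-means device, with $B$ groups as in Section 4. Let $\tilde b_l$ be the median, taken separately for real and imaginary parts, of the $B$ versions of $\hat b_l^\kappa$. By (B.1), their variances $v_l$ satisfy $v_l\le v$ and $\sum_lv_l\lesssim\kappa v$, with $v\asymp V_\kappa\log n/n$.

A median deviates only if at least half of the groups do. Chebyshev's inequality therefore gives, for $x\ge4$,
$$\mathbb P\Big(\sup_l|\tilde b_l-b_l^\kappa(G)|>2x\sqrt v\Big)\le2\sum_l2^B\Big(\frac{v_l}{x^2v}\Big)^{B/2}\lesssim\kappa(2/x)^B\le(4/x)^5.$$
Hence the supremum has fourth moment $\lesssim v^2$.

Let $\tilde E_\kappa$ minimise $\sup_l|\tilde b_l-b_l^\kappa(E')|$ over $E'\in\mathcal E$ up to $\sqrt v$. Then
$$\sup_l|b_l^\kappa(\tilde E_\kappa-E)|\le2\sup_l|\tilde b_l-b_l^\kappa(G)|+2\|G-E\|_\kappa+\sqrt v .$$
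Lemma A.1 and (B.1) finish the proof. ∎

*Proof of Lemma 3.3.* Let $\tilde T$ be the set of knots of $\tilde E$, and let
$$\Lambda=\{l\in\mathbb Z:\operatorname{dist}(l,A\kappa\tilde T)\le(12J+2)A\},$$
so that $|\Lambda|\lesssim A$. With $\hat b_l^{A\kappa}$ computed from the new observations, define
$$\Psi(E')=\eta_1^{-1}\max_{l\in\Lambda}|\hat b^{A\kappa}_l-b_l^{A\kappa}(E')|+\eta_0^{-1}\|E'-\tilde E\|_\kappa .$$
Condition on $\tilde E$ and bound the squared maximum of the random errors by their sum of squares. Then (B.1) shows that $[\Psi(E)]_2\lesssim1$, uniformly in $A$.

Let $\check E$ minimise $\Psi$ over $\mathcal E$ up to $1$. Put $D=\check E-E$ and $\zeta=2\Psi(E)+1$. Then
$$\max_{l\in\Lambda}|b_l^{A\kappa}(D)|\le\eta_1\zeta,\qquad\|E-\tilde E\|_\kappa+\|\check E-\tilde E\|_\kappa\le\eta_0\zeta.$$
Let $T$ consist of the at most $3J$ knots of $E$, $\tilde E$ and $\check E$. Consider a $\kappa$-cluster $W$ of $T$.

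If $W$ misses $\tilde T$, then $E_W=(E-\tilde E)_W$ and $\check E_W=(\check E-\tilde E)_W$. By Lemma A.1, both have $\|\cdot\|_\kappa$-norm $\lesssim\eta_0\zeta$. Each has at most $J$ terms, so (A.1) gives $|D_W(t)|\lesssim\eta_0\zeta(t/\kappa)^{J-1}$.

If $W$ meets $\tilde T$, it lies within $9J/\kappa$ of $\tilde T$. It is a union of $A\kappa$-clusters $W'$, and all indices that Lemma A.1 requires for these belong to $\Lambda$. So $\|D_{W'}\|_{A\kappa}\lesssim\eta_1\zeta$. As $D$ has at most $2J$ terms, (A.1) gives $|D_{W'}(t)|\lesssim\eta_1\zeta(t/(A\kappa))^{2J-1}$.

Summing over the clusters proves the lemma. ∎

### C Proofs of the lower bounds

We specify hypotheses through the density $\mathsf f$ of $\log X$. Thus $F=e^{\gamma x}\mathsf f$ and $\theta=\int e^{2\gamma x}\mathsf f^2$. Let $\phi$ be the density of $\log U$, let $\beta_\pm=c_\pm-1$, and write $\mathcal Lh(z)=\int e^{zx}h(x)dx$.

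The base density is $\mathsf f_0\propto(e^{2\beta_-x}+e^{2\beta_+x})^{-1}$. It has the required moment, and $e^{\gamma x}\mathsf f_0$ is a Schwartz function. If $\mathsf f\ge\mathsf f_0/4$, then $\mathsf f*\phi\gtrsim\mathsf f_0$. By Plancherel's identity,
$$\int\frac{(h*\phi)^2}{\mathsf f*\phi}\lesssim\mathcal Q(h):=\sum_\pm\int|\mathcal Lh(\beta_\pm+2\pi it)|^2\,|\mathcal M_{c_\pm}[\varphi](t)|^2dt.\tag{C.1}$$

We use Le Cam's method in the following form. Suppose that a mixture of sample laws has bounded $\chi^2$-divergence from a null law, and that $\theta$ differs from its null value by at least $x$ on every component. Then the minimax risk over these hypotheses is $\gtrsim x^2$. Below, $\epsilon>0$ is a small constant.

*Proof of Proposition 3.6(1).* In case (s.s.), replace $k$ by a large multiple of $(\log n)^{1/\sigma}$, which changes $\psi_n$ only by a constant, and let $N=2J-1$. In case (o.s.), let $N=(2J-1)\wedge(p+\frac12)$. Put $w=\delta^{1/N}/k$. Then $w^2=\psi_n(N)$ and $wk\to0$.

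**Step 1: two step functions.** Let $\nu_j=(-1)^j\binom{2J-1}j$ and $H=\sum_{j=0}^{2J-1}\nu_j\mathbb 1_{[j,\infty)}$. This function has compact support, and $H_w=H(\cdot/w)$ satisfies
$$\mathcal LH_w(z)=-(1-e^{wz})^{2J-1}/z.\tag{C.2}$$
The $2J$ numbers $\mu_j=\nu_j\int_j^\infty H$ are not all equal, since $\mu_{2J-1}=0\ne\mu_{2J-2}$. Let $I$ index $J$ largest ones, and put $S_1=\sum_{j\in I}\nu_j\mathbb 1_{[j,\infty)}$ and $S_0=S_1-H$. Each has $J$ jumps, and
$$\Theta:=\int H(S_0+S_1)=\sum_{j\in I}\mu_j-\sum_{j\notin I}\mu_j>0.$$

**Step 2: a smooth compensator.** Take a real $\rho$ with $\hat\rho\in C_c^\infty$, $\hat\rho=1$ on $[-1,1]$, and $\int_0^\infty\rho=0$. The last condition is arranged by adding a multiple of $\rho_1'$, where $\hat\rho_1\ge0$ is smooth, even, nonzero and supported in $\{1<|t|<2\}$.

Define $\varpi$ by $\hat\varpi(t)\propto\exp(-t^{2r})$ and $\varpi(0)=1$. Here $r=1$ in case (o.s.), and $r>\sigma/2$ is an integer in case (s.s.). By a contour shift, $\varpi$ decays faster than every exponential. For fixed $\beta$, the transform of $e^{\beta x}\varpi$ has integral $1$ and is $O(\exp(-t^{2r}/2))$.

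Let $\rho_k\propto k\rho(kx)\varpi(x)$, normalised so that $\int\rho_k=1$. Writing its transform as a convolution shows that, for fixed $\beta$ and $j$,
$$|\mathcal L\rho_k(\beta+2\pi it)|\lesssim\langle t/k\rangle^{-j}\quad(t\in\mathbb R),\qquad|1-\mathcal L\rho_k(\beta+2\pi it)|\lesssim\frac1n\quad(|t|\le k/2).\tag{C.3}$$
Put $v=H_w*\rho_k$ and $h=H_w-v$. Then $\int h=0$ and $|v|\lesssim wk\,\mathsf f_0$. By (C.2), $|\mathcal LH_w(z)|\lesssim w^N|z|^{N-1}$ on vertical lines. Hence
$$\|e^{\gamma x}v\|_{H^s}^2\lesssim(wk)^{2N}k^{2s-1}=1.$$

**Step 3: the hypotheses.** Let $\chi\in C_c^\infty$ equal $1$ on $[-1,1]$. With a common normalising constant $Z=1+O(\epsilon)$, set
$$\mathsf f^{(0)}=Z^{-1}\big(\mathsf f_0+\epsilon\chi S_0(\cdot/w)\big),\qquad\mathsf f^{(1)}=Z^{-1}\big(\mathsf f_0+\epsilon\chi S_1(\cdot/w)-\epsilon v\big).$$
Their difference is $\epsilon h/Z$, and both are densities between $\mathsf f_0/4$ and $4\mathsf f_0$. For large $L$ they lie in $\mathcal P^s_{J,0}$. They also lie in $\mathcal S_J^s$. Indeed, for $|\tau|<1$, integration by parts shows that $\mathcal L[\chi\mathbb 1_{[\tau,\infty)}](z_t)+e^{\tau z_t}/z_t$ decays faster than any power of $t$, uniformly in $\tau$.

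**Step 4: the functional.** We have
$$Z^2(\theta^{(1)}-\theta^{(0)})=\epsilon\int e^{2\gamma x}h\,\big\{2\mathsf f_0+\epsilon\chi\,(S_0+S_1)(\cdot/w)-\epsilon v\big\}.$$
For each $C$, $\int(|H_w|+|v|)(1+k|x|)e^{C|x|}dx\lesssim w$. So the smooth factors $e^{2\gamma x}$, $\mathsf f_0$ and $\chi$ may be replaced by their values at $0$, at a cost $O(w/k)$. The term with $\mathsf f_0$ then vanishes, because $\int h=0$. The term with $hv$ is $O(w\cdot wk)$.

Outside an interval of length $2Jw$, the function $(S_0+S_1)(\cdot/w)$ is a multiple of $\mathbb 1_{[0,\infty)}$. Since $\int_0^\infty\rho_k=O(1/k)$, its integral against $v$ is $O(w(wk+1/k))$. Its integral against $H_w$ is $w\Theta$. Altogether,
$$Z^2(\theta^{(1)}-\theta^{(0)})=\epsilon^2w(\Theta+o(1)).$$

**Step 5: the divergence.** In case (s.s.), (C.3) and the choice of $k$ give $\mathcal Q(h)\lesssim1/n$. In case (o.s.) with $2J-1\ne p+\frac12$, (C.2) and (C.3) give
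$$\mathcal Q(h)\lesssim\frac1{n^2}+\int_{k/2}^\infty\frac{(1\wedge wt)^{4J-2}}{t^{2p+2}}dt\lesssim\frac1{n^2}+(wk)^{2N}k^{-2p-1}\lesssim\frac1n .$$
If $2J-1=p+\frac12$, use instead the smaller width $w=(n\log n)^{-1/(2p+1)}$. The previous steps remain valid, and the integral is $\lesssim w^{2p+1}\log n=1/n$.

By (C.1), one observation has $\chi^2$-divergence $\lesssim\epsilon^2/n$. The divergence of the sample is therefore bounded, and the risk is $\gtrsim w^2$. ∎

*Proof of the lower bound in Theorem 4.1.* This is a constrained risk argument in the manner of Brown and Low (1996). Use the preceding construction with $J=1$ and with $\bar n$ in place of $n$. Then $\mathsf f^{(0)}$ lies in $\mathcal P^{\bar s}_{J,d}$, the squared gap in $\theta$ is $x^2\asymp\bar n^{-(2s+1)/(2s+2p)}$, and $1+\chi^2\le n^{C\epsilon^2}$.

The exponent $(2s+1)/(2s+2p)$ increases strictly in $s$. So an estimator $T$ as in the theorem satisfies $\mathbb P_0(|T-\theta^{(0)}|>x/2)\lesssim n^{-\eta}$, with $\eta>0$ independent of $\epsilon$. For small $\epsilon$, the Cauchy–Schwarz inequality shows that this event has $\mathbb P_1$-probability tending to zero. The risk at $\mathsf f^{(1)}$ is then at least $x^2/8$. ∎

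The remaining proofs use scattered bumps, in case (o.s.). Let $H\ne0$ now be bounded and supported in $[0,1]$, with $\int x^jH=0$ for $0\le j<r$, where $r>p-\frac12$ is an integer. Put $r'=r\wedge p$. For $0<w<1$ and an integer $M\le w^{-(2r'+1-2p)}$, define
$$h_j=H\big((\cdot-j/M)/w\big),\qquad\Sigma_{jl}=\int\frac{(h_j*\phi)(h_l*\phi)}{\mathsf f_0*\phi},\qquad1\le j,l\le M .$$
Since $M\le1/w$, the $h_j$ have essentially disjoint supports in $[0,2]$.

**Lemma C.1.** *The operator norm of $\Sigma$ satisfies $\|\Sigma\|\lesssim w^{2p+1}$.*

*Proof.* Let $h=\sum_jy_jh_j$. The integrand in $\mathcal Q(h)$ is bounded by a multiple of
$$\Big|\sum_jy_je^{\beta_\pm j/M}e^{2\pi ijt/M}\Big|^2\,\Omega(t),\qquad\Omega(t)=w^2(1\wedge w\langle t\rangle)^{2r'}\langle t\rangle^{-2p}.$$
The first factor has integral $\lesssim M|y|^2$ over each interval of length $M$, and $\Omega$ is nonincreasing in $|t|$. Hence
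$$\mathcal Q(h)\lesssim|y|^2\Big(M\Omega(0)+\int\Omega\Big)\lesssim|y|^2w^{2p+1},$$
and (C.1) gives the claim. ∎

Suppose $y$ is random and $\mathsf f_0+\sum_jy_jh_j$ is always a density. With $y'$ an independent copy of $y$, the divergence of the mixture from the sample law under $\mathsf f_0$ satisfies
$$1+\chi^2=\mathbb E(1+y^\top\Sigma y')^n\le\mathbb E\exp(n\,y^\top\Sigma y').\tag{C.4}$$
In particular, let $r\ge p$, $M=1/w$ and $y_j=\pm\epsilon w^a$ with independent fair signs. Then $\cosh x\le e^{x^2/2}$ and Lemma C.1 give
$$1+\chi^2\le\exp(Cn^2w^{4a+4p+1}).\tag{C.5}$$

*Proof of Proposition 3.6(2).* In case (s.s.) there is nothing to prove. Otherwise take $H\in C_c^\infty(0,1)$ with $r>p\vee s$, and use random signs with $a=s$ and $w\asymp1/K$. The perturbations, multiplied by $e^{\gamma x}$, are bounded in $H^s$ by interpolation between integer orders. So the hypotheses lie in $\mathcal C_1$ for large $L$. The quadratic part of the change in $\theta$ is $\asymp w^{2s}$, and the linear part is $O(w^{s+r})$. By (C.5) the divergence is bounded, so the risk is $\gtrsim w^{4s}$. ∎

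*Proof of Proposition 3.6(3).* Take $H=\sum_{j=0}^{J-1}(-1)^j\binom{J-1}j\mathbb 1_{[j/J,\infty)}$. It has $J$ jumps and $r=J-2>p-\frac12$. Let $w=(\log n/n)^{1/(2p+1)}$ and $M=\lfloor w^{-(2r'+1-2p)}\rfloor$, which exceeds a positive power of $n$.

Mix uniformly over the densities $\mathsf f_0+\epsilon h_j$, all of which lie in $\mathcal C_J$. Each changes $\theta$ by an amount $\asymp w$, the linear part being $O(w^2)$. Let $x=n\epsilon^2\|\Sigma\|\lesssim\epsilon^2\log n$. Since $\sum_{j,l}|\Sigma_{jl}|\le M^{3/2}\|\Sigma\|$, (C.4) gives $\chi^2\le xe^xM^{-1/2}$. This tends to zero for small $\epsilon$. ∎

*Proof of Proposition 3.7.* By (2.2) and (2.4), $\hat\theta_\kappa$ with $\kappa=n^{2/(4p+3)}$ attains the stated rate.

The lower bound adapts the quadratic hull argument of Donoho and Nussbaum (1990) and Cai and Low (2005). Let $T$ be quadratic with maximal risk $\varrho^2<\infty$. Its bias extends to a quadratic form $\mathcal B$ on the functions that are bounded by a multiple of $\mathsf f_0$.

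For an interval $I\subset[0,2]$, both densities $(\mathsf f_0\pm\epsilon\mathbb 1_I)/(1\pm\epsilon|I|)$ lie in $\mathcal C_2$, as does $\mathsf f_0$. The parallelogram identity gives $|\mathcal B(\mathbb 1_I)|\lesssim\varrho$. For consecutive intervals $I_1,I_2,I_3$, of which $I_2$ may be empty, the associated bilinear form satisfies
$$2\mathcal B(\mathbb 1_{I_1},\mathbb 1_{I_3})=\mathcal B(\mathbb 1_{I_1\cup I_2\cup I_3})-\mathcal B(\mathbb 1_{I_1\cup I_2})-\mathcal B(\mathbb 1_{I_2\cup I_3})+\mathcal B(\mathbb 1_{I_2}).$$
So if $H$ is a fixed step function with $r\ge p$, then $|\mathcal B(h_j)|\lesssim\varrho$ for all $j$.

Use this $H$ and random signs with $a=\frac12$ and $w=1/M\asymp n^{-2/(4p+3)}$. The resulting densities need not belong to the class. Under their mixture, the mean of $T$ differs from its mean under $\mathsf f_0$ by
$$\epsilon^2w\sum_{j=1}^M\Big(\int e^{2\gamma x}h_j^2+\mathcal B(h_j)\Big)\ge C^{-1}w-C\varrho .$$
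By (C.5) and the Cauchy–Schwarz inequality, this difference is at most $(\chi^2\operatorname{Var}_{\mathsf f_0}T)^{1/2}\lesssim\varrho$. Hence $\varrho\gtrsim w$. ∎
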